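\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\hullbk}[1]{\operatorname{co}_{\mathrm{BK}}(#1)}
\newcommand{\srg}[1]{\operatorname{SRG}(#1)}
\newcommand{\srgc}[1]{\cl\operatorname{SRG}(#1)}
\newcommand{\W}[1]{\operatorname{W}(#1)}
\newcommand{\sap}[1]{\sigma_{\mathrm{ap}}(#1)}
\newcommand{\m}[1]{\operatorname{m}(#1)}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title[The Scaled Relative Graph by Separation]{The Scaled Relative Graph of a Linear Operator by Separation}
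\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Pates expresses the scaled relative graph (SRG) of a bounded Hilbert space operator through a numerical range, and describes its convexity, its spectral content and its behaviour under similarity. We give a short proof of the whole theorem from textbook facts. One separation argument replaces Rota's theorem, the Makai--Zem\'anek formula and the description of hyperbolic convex hulls by annuli, and it settles the normal case at the same time. It also shows that a single similarity brings the SRG arbitrarily close to the hyperbolic convex hull of the approximate point spectrum.
\end{abstract}

\maketitle

\section{Introduction}

The scaled relative graph (SRG) of Ryu, Hannah and Yin \cite{RHY} records the gains and angles of an operator as a set of complex numbers. It was designed for convergence proofs in optimization, and has since been taken up in control theory \cite{CFS}. Huang, Ryu and Yin \cite{HRY} computed it for normal matrices using hyperbolic geometry. Pates \cite[Theorem 1]{Pat} then treated every bounded operator on a complex Hilbert space. He showed that the SRG is the image of a numerical range, and that it shares the main properties of that set. In particular, as in Hildebrandt's theorem \cite{Hil}, intersecting over all similar operators leaves only a convex hull of spectral points.

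Several parts of this theorem can be reached by other routes. The SRG of a linear operator is a projection of the Davis--Wielandt shell \cite{Dav68,Lak26,ZYRQ}. Lakos \cite[Section 2]{Lak19} studied it under the name conformal range, and obtained hyperbolic convexity and spectral inclusions. Nauta and Pates \cite{NP} give a brief proof of convexity that covers closed operators. The difficult part is the analogue of Hildebrandt's theorem, for which the only proof we know is the original one. That proof first writes a hyperbolic convex hull as an intersection of annuli. The outer circles are handled by Rota's theorem \cite{Rot}. The inner circles need the formula of Makai and Zem\'anek \cite{MZ} for the minimum modulus of the powers of an operator, followed by the construction of an equivalent norm. Normal operators require a further argument.

Our purpose is to replace all of these steps by one lemma. It states that a quadratic inequality which holds strictly on the approximate point spectrum of $T$ is satisfied by some operator similar to $T$. The only spectral theory in its proof is that every operator has an approximate eigenvalue. The proof does not distinguish between discs, their exteriors and half-planes, and the similarity it produces commutes with $T$ when $T$ is normal. The price is that this similarity is not given by a formula.

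The method of the lemma is to separate a cone of Hermitian squares by a functional, and then to build a Hilbert space from that functional. This is a standard device in Agler's hereditary calculus \cite{Agl} and in operator Positivstellens\"atze \cite{HM,HP,Cim}. What we add is the observation that, in the present problem, the operator so constructed passes its approximate eigenvalues back to $T$. Our arguments for the numerical range formula, for convexity and for the easy implications between the spectral conditions are condensed versions of those in \cite{Pat}.

Section~\ref{sec:2} fixes notation and lists the standard facts that we use. Section~\ref{sec:31} contains the theorem, the lemma and their proofs. In Section~\ref{sec:32} we iterate the lemma to sharpen the statement about similarity.

\section{Notation and preliminaries}\label{sec:2}

\subsection{Basic notation}

For $s\subseteq\C$ we write $\cl s$ for the closure and $\co s$ for the convex hull. We call $s$ \emph{symmetric} if it is invariant under $z\mapsto\bar z$. Maps act on sets pointwise, with a union taken if the map is set-valued.

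\subsection{Operators on Hilbert spaces}\label{sec:22}

An \emph{operator} is a bounded linear map of a non-zero complex Hilbert space to itself. For self-adjoint $A$ we write $A\succeq0$ if $\inner{Ax}{x}\geq0$ for all $x$, and $A\succ0$ if $A-\varepsilon I\succeq0$ for some $\varepsilon>0$. The spectrum of $T$ is $\sigma(T)$. Its \emph{minimum modulus} and \emph{approximate point spectrum} are
\[
\m{T}=\inf_{\norm{x}=1}\norm{Tx},\qquad
\sap{T}=\{\lambda\in\C:\m{T-\lambda I}=0\}.
\]
We use the following textbook facts; see for instance \cite{Con,Hal}.
\begin{enumerate}[(a)]
\item The sets $\sap{T}\subseteq\sigma(T)$ are non-empty, compact and invariant under similarity.
\item The spectra of $B^*B$ and $BB^*$ have the same non-zero points.
\item A self-adjoint $A$ satisfies $A\succeq0$ if and only if $\sigma(A)\subseteq[0,\infty)$. If $P\succ0$, then $P^{1/2}\succ0$, and $P^{1/2}$ commutes with every operator that commutes with $P$.
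\item (Hahn--Banach.) Let $U,V$ be disjoint non-empty convex subsets of a real normed space, with $U$ open. Then there are a continuous linear functional $\phi$ and $t\in\R$ such that $\phi\leq t$ on $V$ and $\phi>t$ on $U$.
\end{enumerate}

\subsection{The scaled relative graph}

We say that a unit vector $x$ \emph{generates} $z\in\C$ if
\begin{equation}\label{eq:gen}
|z|=\norm{Tx}\quad\text{and}\quad\real z=\real\inner{Tx}{x}.
\end{equation}
By the Cauchy--Schwarz inequality, each unit vector generates exactly one set $\{z,\bar z\}$. The set of all generated points is $\srg{T}$. This is the usual definition, since for $Tx\neq0$ the solutions of \eqref{eq:gen} are $\norm{Tx}\exp(\pm i\arccos(\real\inner{Tx}{x}/\norm{Tx}))$. The SRG is bounded and symmetric.

By a \emph{quadratic} we mean a function $h$ of the following form, with $a,b,c\in\R$, which we evaluate at both numbers and operators:
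\[
h(z)=a|z|^2+b(z+\bar z)+c,\qquad h(T)=aT^*T+b(T+T^*)+cI.
\]
If $x$ generates $z$, then $h(z)=\inner{h(T)x}{x}$. Hence
\begin{equation}\label{eq:test}
h(T)\succeq0\quad\Longleftrightarrow\quad h\geq0\text{ on }\srgc{T}.
\end{equation}

\subsection{The Beltrami--Klein mapping}

Following \cite{HRY,Pat}, put
\[
f(z)=\frac{(\bar z-i)(z-i)}{1+|z|^2}=\frac{|z|^2-1-i(z+\bar z)}{1+|z|^2},\qquad
g(w)=\left\{\frac{\imag w\pm i\sqrt{1-|w|^2}}{\real w-1}\right\}.
\]
Substitution shows that $f$ maps $\C$ onto the convex set $\{w:|w|\leq1,\ w\neq1\}$, that $g(w)$ is the preimage of $w$, and that $g(f(z))=\{z,\bar z\}$. So $g(f(s))=s$ whenever $s$ is symmetric. The \emph{hyperbolic convex hull} of $s$ is
\[
\hullbk{s}=g(\co f(s))=\{z:f(z)\in\co f(s)\}.
\]
For compact $s$, quadratics separate points from this hull:
\begin{equation}\label{eq:sep}
\gamma\notin\hullbk{s}\quad\Longrightarrow\quad
h(\gamma)<0\text{ and }h>0\text{ on }s,\text{ for some quadratic }h.
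\end{equation}
Indeed, there is a real affine function $\ell$ that is negative at $f(\gamma)$ and positive on the compact convex set $\co f(s)$, and we can take $h(z)=(1+|z|^2)\,\ell(f(z))$.

The operator version of $f$ is
\[
f(T)=R^{-1}(T^*-iI)(T-iI)R^{-1},\qquad R=(I+T^*T)^{1/2}.
\]

\subsection{The numerical range}

The \emph{numerical range} of an operator $A$ is $\W{A}=\{\inner{Ax}{x}:\norm{x}=1\}$. It is convex, by the Toeplitz--Hausdorff theorem. For completeness we recall the argument of Davis \cite{Dav71}. By compressing to the span of two vectors, it suffices to work on $\C^2$. There $\inner{Ax}{x}=\operatorname{tr}(Axx^*)$, and the matrices $xx^*$ form a sphere in the three-dimensional affine space of Hermitian matrices of trace one. An affine map from this space to the plane is constant along some direction. The sphere therefore has the same image as the ball it bounds, and this image is convex.

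\section{Results}

\subsection{The numerical range formula and its consequences}\label{sec:31}

The following is \cite[Theorem 1]{Pat}, with its original numbering. Intersections are taken over all operators $S$ with a bounded inverse.

\begin{theorem}[Pates]\label{thm:1}
Every operator $T$ on a complex Hilbert space satisfies
\begin{equation}\label{eq:main}
\srg{T}=g(\W{f(T)}),
\end{equation}
and has these four properties:
\begin{enumerate}[i)]
\item $\srg{T}=\hullbk{\srg{T}}$;
\item $\srgc{T}=\hullbk{\sap{T}}$ if $T$ is normal;
\item $\srgc{T}\supseteq\sap{T}$;
\item $\bigcap_S\srgc{STS^{-1}}=\hullbk{\sap{T}}$.
\end{enumerate}
Moreover, each of the next four conditions implies the other three:
\begin{enumerate}[i)]\addtocounter{enumi}{4}
\item $\srgc{T}\supseteq\sigma(T)$;
\item $\bigcap_S\srgc{STS^{-1}}=\hullbk{\sigma(T)}$;
\item $\srgc{T}\supseteq\srgc{T^*}$;
\item $\sap{T}\supseteq\sigma(T)\cap\R$.
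\end{enumerate}
\end{theorem}

The proof rests on a lemma of Lyapunov type. Let $\mathcal{A}$ be the algebra of complex polynomials in $T$. Let $\mathcal{C}$ be the convex cone of finite sums $\sum_jY_j^*Y_j$ with $Y_j\in\mathcal{A}$.

\begin{lemma}\label{lem:1}
If a quadratic $h$ satisfies $h>0$ on $\sap{T}$, then $h(STS^{-1})\succeq0$ for some $S\succ0$ with $S^2\in\mathcal{C}$.
\end{lemma}

Before the proofs we give an example, which is not used later. It shows that the two results quoted in the original proof of iv) now appear as consequences.

\begin{example}[Discs and their exteriors]
Let $r$ exceed the spectral radius of $T$, and take $h(z)=r^2-|z|^2$. The lemma gives $\norm{STS^{-1}}\leq r$, which is the corollary of Rota's theorem used in \cite{Pat}. Next let $\delta=\min\{|\lambda|:\lambda\in\sap{T}\}$, and take $h(z)=|z|^2-r^2$ with $0<r<\delta$. The lemma gives $\m{STS^{-1}}\geq r$, and so $\m{T^n}\geq r^n/(\norm{S}\norm{S^{-1}})$. Approximate eigenvectors show that $\m{T^n}\leq\delta^n$. Hence $\m{T^n}^{1/n}\to\delta$, which is the Makai--Zem\'anek formula on Hilbert space. The second case cannot in general be reduced to the first by inverting $T$, because the unilateral shift has $\delta=1$ and is not invertible.
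\end{example}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
For self-adjoint $P$ put $L(P)=aT^*PT+b(PT+T^*P)+cP$. For $S\succ0$ and $Y\in\mathcal{A}$ we have
\begin{equation}\label{eq:L}
h(STS^{-1})=S^{-1}L(S^2)S^{-1},\qquad L(Y^*Y)=Y^*h(T)Y,
\end{equation}
the second identity because $YT=TY$. It suffices to find $P\in\mathcal{C}$ with $L(P)\succ0$, since then $S=(P+\varepsilon I)^{1/2}$ works for small $\varepsilon>0$.

Suppose there is no such $P$. In the real space of self-adjoint operators, apply (d) to $U=\{A:A\succ0\}$ and $V=L(\mathcal{C})$. Since $0$ lies in $V$ and in the closure of $U$, we have $t=0$. Thus $\phi(I)>0$, $\phi(A)\geq0$ for all $A\succeq0$, and by \eqref{eq:L}
\begin{equation}\label{eq:neg}
\phi(Y^*h(T)Y)\leq0\quad\text{for all }Y\in\mathcal{A}.
\end{equation}
Extend $\phi$ complex-linearly to all operators, and give $\mathcal{A}$ the semi-inner product $\inner{Y}{Z}_\phi=\phi(Z^*Y)$. Factoring out the null vectors and completing gives a Hilbert space $\mathcal{K}$, which is non-zero because $\phi(I)>0$. For $B,Y\in\mathcal{A}$, applying $\phi$ to $\m{B}^2\,Y^*Y\preceq Y^*B^*BY\preceq\norm{B}^2\,Y^*Y$ gives
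\[
\m{B}\norm{Y}_\phi\leq\norm{BY}_\phi\leq\norm{B}\norm{Y}_\phi.
\]
The upper bound, with $B=T$, shows that $Y\mapsto TY$ induces an operator $M$ on $\mathcal{K}$. The lower bound, with $B=T-\lambda I$, shows that $\sap{M}\subseteq\sap{T}$. Also
\[
\inner{h(M)Y}{Y}_\phi=a\norm{TY}_\phi^2+2b\real\inner{TY}{Y}_\phi+c\norm{Y}_\phi^2=\phi(Y^*h(T)Y),
\]
so $h(M)\preceq0$ by \eqref{eq:neg} and density. By (a) there are $\lambda\in\sap{M}$ and unit vectors $y_n\in\mathcal{K}$ with $My_n-\lambda y_n\to0$. Then $h(\lambda)=\lim_n\inner{h(M)y_n}{y_n}_\phi\leq0$. Since $\lambda\in\sap{T}$, this contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
\emph{Formula \eqref{eq:main} and i).} If $x$ generates $z$, then
\[
\frac{\inner{f(T)Rx}{Rx}}{\norm{Rx}^2}
=\frac{\norm{Tx}^2-1-2i\real\inner{Tx}{x}}{1+\norm{Tx}^2}=f(z).
\]
As $R$ is invertible, $Rx/\norm{Rx}$ runs through all unit vectors, so $f(\srg{T})=\W{f(T)}$. Applying $g$ gives \eqref{eq:main}, and the convexity of $\W{f(T)}$ gives i). By compactness $f(\srgc{T})=\cl\W{f(T)}$, which is also convex. Hence
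\begin{equation}\label{eq:closed}
\srgc{T}=\hullbk{\srgc{T}}.
\end{equation}

\emph{iii).} Let $x_n$ be unit vectors with $Tx_n-\lambda x_n\to0$. Let $x_n$ generate $z_n$, chosen in the same closed half-plane (upper or lower) as $\lambda$. By \eqref{eq:gen}, $|z_n|\to|\lambda|$ and $\real z_n\to\real\lambda$. So $z_n\to\lambda$.

\emph{iv) and ii).} Applying iii) and \eqref{eq:closed} to $STS^{-1}$ gives $\hullbk{\sap{T}}\subseteq\srgc{STS^{-1}}$ for every invertible $S$. Now let $\gamma\notin\hullbk{\sap{T}}$. Choose $h$ by \eqref{eq:sep} with $s=\sap{T}$, and then $S$ by Lemma~\ref{lem:1}. Since $h(\gamma)<0$, \eqref{eq:test} gives $\gamma\notin\srgc{STS^{-1}}$. This proves iv). If $T$ is normal, then it commutes with $S^2\in\mathcal{C}$, and hence with $S$. So $STS^{-1}=T$, which proves ii).

\emph{v)$\,\Rightarrow$\,viii).} Let $\alpha\in\sigma(T)\cap\R$. By v) there are unit vectors $x_n$ generating points $z_n\to\alpha$. As $\alpha$ is real, \eqref{eq:gen} gives $\norm{Tx_n-\alpha x_n}=|z_n-\alpha|\to0$.

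\emph{viii)$\,\Rightarrow$\,vii).} By \eqref{eq:closed}, \eqref{eq:sep} and \eqref{eq:test}, it is enough to show that $h(T)\succeq0$ implies $h(T^*)\succeq0$ for every quadratic $h$. If $a=0$, the two operators are equal. Otherwise $h(z)=a|z-\alpha|^2+d$ with $\alpha,d\in\R$, and with $B=T-\alpha I$,
\[
h(T)=aB^*B+dI,\qquad h(T^*)=aBB^*+dI.
\]
If $B^*B$ is invertible, then $\alpha\notin\sap{T}$, so $B$ is invertible by viii), and hence so is $BB^*$. Together with (b), this gives $\sigma(BB^*)\subseteq\sigma(B^*B)$. Therefore $\sigma(h(T^*))\subseteq\sigma(h(T))$, and (c) applies.

\emph{vii)$\,\Rightarrow$\,v).} By iii) we need only consider $\lambda\in\sigma(T)\setminus\sap{T}$. Then $T-\lambda I$ has closed proper range, so $\bar\lambda$ is an eigenvalue of $T^*$. By iii) and symmetry, $\lambda\in\srgc{T^*}\subseteq\srgc{T}$.

\emph{v)$\,\Leftrightarrow$\,vi).} Condition v) is invariant under similarity, being equivalent to viii). If it holds, then \eqref{eq:closed} and iv) give
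\[
\hullbk{\sigma(T)}\subseteq\bigcap_S\srgc{STS^{-1}}=\hullbk{\sap{T}}\subseteq\hullbk{\sigma(T)},
\]
which is vi). For the converse take $S=I$.
\end{proof}

\subsection{A single similarity}\label{sec:32}

Statement iv) allows a different similarity for each excluded point. For the numerical range, Williams \cite{Wil} showed that one similarity is enough to enter any open convex set containing the spectrum. For the SRG of a matrix, the corresponding fact is derived from the Jordan form in \cite[Example 1]{Pat}. Lemma~\ref{lem:1} gives it for all operators, because the similarities it produces never enlarge the closure of the SRG.

\begin{theorem}\label{thm:2}
Let $T$ be an operator and let $\Omega\subseteq\C$ be an open set containing $\hullbk{\sap{T}}$. Then there is an invertible operator $S$ such that
\[
\srgc{STS^{-1}}\subseteq\Omega\cap\srgc{T}.
\]
\end{theorem}

\begin{proof}
Suppose that $S\succ0$ and $S^2=\sum_jY_j^*Y_j\in\mathcal{C}$. For every quadratic $h$ with $h(T)\succeq0$, the identities \eqref{eq:L} give
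\[
h(STS^{-1})=\sum_jS^{-1}Y_j^*h(T)Y_jS^{-1}\succeq0.
\]
By \eqref{eq:closed}, \eqref{eq:sep} and \eqref{eq:test}, it follows that $\srgc{STS^{-1}}\subseteq\srgc{T}$.

By \eqref{eq:sep}, the compact set $\srgc{T}\setminus\Omega$ is covered by finitely many open sets $\{z:h_k(z)<0\}$, $1\leq k\leq n$, where each quadratic $h_k$ is positive on $\sap{T}$. Put $T_0=T$. Since $\sap{T_{k-1}}=\sap{T}$ at each stage, we may apply Lemma~\ref{lem:1} to $T_{k-1}$ and $h_k$ to obtain $T_k=S_kT_{k-1}S_k^{-1}$. The sets $\srgc{T_k}$ decrease with $k$, and $h_k\geq0$ on $\srgc{T_k}$. So $S=S_n\cdots S_1$ has the required property.
\end{proof}

\section{Conclusions}

We have proved every part of Theorem~\ref{thm:1} from the convexity of the numerical range and the facts (a)--(d). The analogue of Hildebrandt's theorem and the description of the normal case both follow from one separation argument, which needs no estimates on the powers of an operator. Repeating that argument finitely often shows that the intersection over all similarities can be approximated by the SRG of a single similar operator.

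\end{document}
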